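# Hidden Factors: The Limits of Tensor Decomposition under Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharan and Valiant showed that Orthogonalized ALS recovers all $k$ factors of a third-order tensor with comparable weights when the largest correlation $c$ between two factors is $o(k^{-2})$. We determine how far any algorithm can improve on this. For $c$ between constant multiples of $k^{-1/2}$ and $k^{-2/5}$, we construct a tensor in which $\Omega(k^2c^4)$ factors can be deleted and absorbed, exactly, into small perturbations of the others. Every algorithm must therefore miss that many factors. The count is tight: any two incoherent decompositions nearly agree on all but $O(k^2c^4)$ factors. Below a constant multiple of $k^{-1/2}$, the incoherent decomposition is unique for arbitrary weights, and for comparable weights all factors can be recovered in polynomial time.

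## 1 Introduction

Tensor decomposition is useful for learning latent variable models because a third-order tensor, unlike a matrix, usually determines its rank-one components. The problem is NP-hard in general (Håstad, 1990), so every efficient algorithm comes with an assumption on the factors. The simplest one is *incoherence*: the largest absolute correlation $c_{\max}$ between two factors is small.

Sharan and Valiant (2017) proved a guarantee that uses nothing else about the factors. Their algorithm, Orth-ALS, recovers all $k$ factors from random initialization when $\gamma c_{\max}=o(k^{-2})$, where $\gamma$ is the ratio of the largest weight to the smallest. For random factors in dimension $d$ this allows rank about $d^{1/4}$. They contrast this with the rank of nearly $d^{3/2}$ that sum-of-squares methods reach on random tensors, where $c_{\max}\approx k^{-1/3}$. How much of the range between $k^{-2}$ and $k^{-1/3}$ can be covered by incoherence alone?

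In this paper we show that the exponent $2$ can be lowered to $1/2$ and no further, and we determine how many factors are lost beyond that point. The obstruction is that a group of factors can imitate an additional factor, orthogonal to all of them, by tilting very slightly toward it or away from it. The tensor stays exactly the same and the factors stay incoherent. With equal weights this already happens at $c_{\max}=(4+o(1))k^{-1/2}$.

Our main result is that, for bounded weights and $k^{-1/2}\lesssim c_{\max}\lesssim k^{-2/5}$, the best possible algorithm misses

$$\Theta(k^2c_{\max}^4)$$

factors in the worst case. Disjoint copies of the basic example hide only about $kc_{\max}^2$ factors, the square root of the truth. To reach the right count, we build a family of bases in which a constant fraction of all *pairs* of bases each hide a different factor, with no interference between pairs.

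We complement the lower bound with two guarantees below the threshold. If $c_{\max}$ is a small multiple of $k^{-1/2}$, the incoherent decomposition is exactly unique, whatever the weights. If $\gamma c_{\max}$ is a small multiple of $k^{-1/2}$, a spectral algorithm achieves the error bounds of Sharan and Valiant in polynomial time. To our knowledge, earlier third-order guarantees based on incoherence alone stop at $c_{\max}=O(1/k)$.

Section 2 reviews related work and Section 3 fixes notation. Section 4 introduces the construction and states the results. Section 5 shows the proof ideas in the case of one hidden factor. The full proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Related Work on Tensor Decomposition

Three families of results are relevant. The first rests on linear independence. Simultaneous diagonalization (Harshman, 1970; Leurgans et al., 1993) recovers linearly independent factors, and independence is guaranteed when $c_{\max}<1/(k-1)$. Lim and Comon (2014) deduce uniqueness for $c_{\max}\le 3/(2k+2)$ from the theorem of Kruskal (1977), and Sivan (2026) gives a polynomial-time algorithm under Kruskal's condition. These are the closest predecessors of our positive results. They give uniqueness among all decompositions with at most $k$ terms, whereas we compare only incoherent ones.

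The second family analyzes iterative methods. Anandkumar et al. (2014) handle overcomplete tensors, but supplement incoherence with norm bounds on the factor matrix and the tensor. Our examples show that some such supplement is necessary. Sanjabi et al. (2019) treat fourth-order tensors when $kc_{\max}$ is a small constant.

The third family assumes random factors (Ge and Ma, 2015; Ma et al., 2016) or generic ones (Chiantini et al., 2017; Koiran, 2024; Kothari et al., 2024). These results do not cover all incoherent tensors.

We borrow several tools. The vectors in our construction are the classical cubic sequences of Gold (1968), and one estimate uses Weil's bound in the form given by Bombieri (1966). In our algorithm, whitening by a flattening of the tensor follows Hopkins et al. (2019). Extracting a factor from a random slice follows Anandkumar et al. (2014), Ma et al. (2016), and Schramm and Steurer (2017).

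### 2.2 Orthogonalized ALS

Orth-ALS alternates between orthogonalizing $k$ factor estimates and applying a tensor power step to each. Theorem 1 of Sharan and Valiant (2017) concerns a version with periodic re-randomization. It states that if $\gamma c_{\max}=o(k^{-2})$, then with high probability, after relabelling, every factor $A_i$ and weight $w_i$ satisfy

$$\|A_i-\hat A_i\|^2=O(\gamma k\max\{c_{\max}^2,d^{-2}\}),\qquad |1-\hat w_i/w_i|=O(\max\{c_{\max},d^{-1}\}). \tag{2.1}$$

Our lower bounds apply to every algorithm, including Orth-ALS. Our upper bounds use other procedures, and we do not claim that Orth-ALS attains them.

## 3 Notation

A *decomposition* of a $d$-dimensional tensor is an expression $T=\sum_{i=1}^k w_iA_i^{\otimes3}$ with unit factors $A_i\in\mathbb R^d$ and positive weights $w_i$. Here $k$ is the number of terms, and we do not require it to be the smallest possible. We write $c_{\max}=\max_{i\ne j}|\langle A_i,A_j\rangle|$ and call the decomposition *$c$-incoherent* if $c_{\max}\le c$.

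An algorithm receives $T$ and $k$, and may be told bounds on $c_{\max}$ and on the weights. It outputs $k$ unit vectors. It *misses* a factor if no output has absolute correlation at least $0.9$ with that factor. This is the threshold used in the experiments of Sharan and Valiant.

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for standard basis vectors. Let $A$ be the matrix with columns $A_i$, let $W=\operatorname{diag}(w_i)$, and let $G=A^TA$. Let $K_{ij}=G_{ij}^2$, so that $K$ is the Gram matrix of the matrices $A_iA_i^T$. Incoherence gives

$$\|A\|^2\le1+kc,\qquad \|Ge_i\|^2\le1+kc^2,\qquad \|K-I\|\le\|K-I\|_F\le kc^2. \tag{3.1}$$

The $d\times d^2$ flattening of $T$ is $T_{(1)}$. The slice of $T$ along $x$ is $T(x)=\sum_iw_i\langle A_i,x\rangle A_iA_i^T$, and $T(x,y,z)=y^TT(x)z$. Thus

$$\|T(x)\|_F^2=(WA^Tx)^TK(WA^Tx). \tag{3.2}$$

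## 4 The Construction: Absorbing Factors

Our examples come from the following identity. We call the vectors $a_i$ *hosts*.

**Lemma 1.** *Let $a_i\in\mathbb R^n$, $y_i\in\mathbb R^r$ and $\omega_i>0$ satisfy*

1. $\sum_i\omega_i\,a_i\otimes a_i\otimes y_i=0$,
2. $\sum_i\omega_i\,a_i\otimes y_i\otimes y_i=0$,
3. $\sum_i\omega_i\,y_i^{\otimes3}=\sum_{s=1}^re_s^{\otimes3}$.

*Then, in $\mathbb R^n\oplus\mathbb R^r$,*

$$\sum_i\omega_ia_i^{\otimes3}+\sum_{s=1}^re_s^{\otimes3}=\sum_i\omega_i(a_i+y_i)^{\otimes3}.$$

*Proof.* Expand the right side. Each mixed term is obtained from the tensor in condition 1 or 2 by permuting modes. ∎

The factors $e_s$ have disappeared from the right side. By condition 1, each of them uses up a linear relation among the matrices $a_ia_i^T$. A relation is a zero eigenvalue of $K$, and by (3.1) there are at most $k^2c^4$ of these. We show that a constant fraction of this allowance can be used, and that no other mechanism hides more.

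### 4.1 Lower Bound and Matching Guarantee

**Theorem 1.** *Let $k$ be sufficiently large and let $104\,k^{-1/2}\le c\le k^{-2/5}$. There are a positive integer $r=\Omega(k^2c^4)$, a tensor $T$ of dimension at most $k$, and orthonormal vectors $e_1,\dots,e_D$ with $D\ge k/2$, with the following property. For every $r$-element set $S\subset[D]$, the tensor $T$ has a $c$-incoherent decomposition with exactly $k$ terms and weights in $[1,3]$, in which*

- *$e_s$ is a factor for every $s\notin S$, and*
- *$e_s$ has absolute correlation at most $c^{2/3}$ with all factors for every $s\in S$.*

*For every randomized algorithm, there is one of these decompositions on which it misses at least $r$ factors with probability at least $1-2k^{-1/5}$.*

Padding with zeros gives the same statement in every larger dimension. The next theorem shows that the count cannot be increased.

**Theorem 2.** *Let $0<\theta\le1/100$. Let $\sum_iw_iA_i^{\otimes3}=\sum_jv_jB_j^{\otimes3}$ be two $c$-incoherent decompositions, each with at most $k$ terms and with weights in $[1,\gamma]$. Suppose that*

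$$\gamma^3\sqrt c\,(1+kc^2)\le\theta^3/10.$$

*Then $\max_j|\langle A_i,B_j\rangle|\ge1-12\theta$ for all but at most $64k^2c^4/\theta^4$ indices $i$.*

**Corollary 1.** *For each $\gamma\ge3$ there is $\epsilon_\gamma>0$ such that the following holds for large $k$ and $104\,k^{-1/2}\le c\le\epsilon_\gamma k^{-2/5}$. Over $c$-incoherent decompositions with $k$ terms and weights in $[1,\gamma]$, the smallest worst-case expected number of missed factors that an algorithm can achieve is $\Theta(k^2c^4)$. The implied constants are absolute.*

*Proof.* The lower bound is Theorem 1. For the upper bound, output the factors of any decomposition of $T$ in this class, and apply Theorem 2 with $\theta=1/200$. ∎

The upper bound in Corollary 1 places no limit on running time.

### 4.2 New Guarantees below the Threshold

When $kc^2$ is small, nothing can be hidden, even if the weights are arbitrarily skewed.

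**Theorem 3.** *There is an absolute constant $\epsilon>0$ such that, for $c\le\epsilon k^{-1/2}$, a tensor has at most one $c$-incoherent decomposition with at most $k$ terms, up to the order of the terms.*

The factors may be linearly dependent in this range. The following algorithm finds them nonetheless.

> **Algorithm 1: Whitened slices.** Input: $T$ and $k$.
>
> 1. Set $\Sigma=T_{(1)}T_{(1)}^T$, and let $P$ be the square root of its pseudoinverse.
> 2. Repeat $(4k)^{C}$ times, where $C$ is a large absolute constant:
>    - Draw $g\sim N(0,\Sigma)$. Let $x$ be a top unit eigenvector of $P\,T(g)\,P$.
>    - Record as a candidate a unit eigenvector of $T(Px)$ whose eigenvalue has the largest modulus. Give it the score $\|T(Px)\|$.
> 3. Scan the candidates by decreasing score. Keep a candidate if its absolute correlation with each one already kept is below $1/2$. Stop when $k$ are kept.
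> 4. For each kept vector $\hat A_i$, set $\hat w_i=T(\hat A_i,\hat A_i,\hat A_i)$, choosing the sign of $\hat A_i$ so that $\hat w_i\ge0$.

**Theorem 4.** *Let $\gamma=w_{\max}/w_{\min}$, and suppose $\gamma c_{\max}\le\epsilon_0k^{-1/2}$ for a small absolute constant $\epsilon_0$. With probability at least $1-2^{-k}$, the output of Algorithm 1 satisfies, after relabelling,*

$$\|A_i-\hat A_i\|=O(\gamma kc_{\max}^2),\qquad|1-\hat w_i/w_i|=O(c_{\max})\qquad\text{for all }i.$$

The algorithm uses $\operatorname{poly}(d,k)$ arithmetic operations and symmetric eigendecompositions. Since $\gamma kc_{\max}^2\le1$, its guarantee implies (2.1). The exponent $C$ is large, so the result concerns polynomial time and not practical speed.

## 5 Proof Overview: the Single Hidden Factor Case

We first hide one factor. This case is short, and it already shows that the exponent $1/2$ in Theorems 3 and 4 is optimal for equal weights.

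Let $F$ be a finite field of characteristic two with $N$ elements. Let $\chi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. We need a classical estimate, whose proof is recalled in Appendix E.

**Lemma 2.** *If $(t,z)\in F^2\setminus\{(0,0)\}$, then $\left|\sum_{x\in F}\chi(tx^3+zx)\right|\le2\sqrt N$.*

**Proposition 1.** *Let $N$ be a large power of two and let $k=4N$. There is a tensor of dimension $2N$ with $N+1$ decompositions, each having $k$ terms, all weights equal to one, and $c_{\max}\le(4+o(1))k^{-1/2}$, such that no list of $k$ vectors recovers all factors of two of them.*

*Proof.* Fix three values of $t\in F$. For each of them and each $z\in F$, define the unit vector

$$\psi_{t,z}=\frac{1}{\sqrt{N-1}}\big(\chi(tx^3+zx)\big)_{x\ne0}.$$

Orthogonality of characters gives $\sum_z\psi_{t,z}=0$ and $\sum_z\psi_{t,z}\psi_{t,z}^T=\frac N{N-1}I$. By Lemma 2, distinct vectors have absolute correlation at most $(2\sqrt N+1)/(N-1)$.

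Assign to the three values of $t$ the numbers $(\beta_t)=(2b+1/N,-b,-b)$. By continuity, some $b\in(0,N^{-1/3})$ gives $\sum_t\beta_t^3=1/N$. We also have $\sum_t\beta_t=1/N$. Apply Lemma 1 with $r=1$, unit weights, and

$$a_{t,z}=\sqrt{1-\beta_t^2}\;\psi_{t,z},\qquad y_{t,z}=\beta_t.$$

Condition 1 holds because $\sum_t\beta_t(1-\beta_t^2)=0$. Condition 2 holds because $\sum_z\psi_{t,z}=0$. Condition 3 holds because $N\sum_t\beta_t^3=1$.

Add new coordinates $e_1,\dots,e_{N+1}$ and put $T=\sum_{t,z}a_{t,z}^{\otimes3}+\sum_se_s^{\otimes3}$. For every $s$,

$$T=\sum_{t,z}(a_{t,z}+\beta_te_s)^{\otimes3}+\sum_{s'\ne s}e_{s'}^{\otimes3}.$$

These are $4N$ unit vectors with absolute correlations at most $2N^{-1/2}+O(N^{-2/3})$.

Call the $k+1$ vectors $\psi_{t,z}$ and $e_s$ *sites*. Every factor is within $o(1)$ of a site, and any two of the decompositions together use all the sites. Distinct sites are almost orthogonal, so one output vector cannot recover factors at two sites. Hence $k$ outputs are not enough. ∎

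In this example $m$ bases supply only $m-1$ relations, all expressing that each basis resolves the identity. Theorem 1 needs about $m^2$. We obtain them from the fact that $x\mapsto\chi(\tau x^3)$ has nonzero periods when $\tau$ is a cube. Translation by such a period gives a matrix that is diagonal in both the basis indexed by $t$ and the basis indexed by $t+\tau$. This is a relation belonging to that pair alone. The remaining work is to choose the periods so that all cross terms in conditions 2 and 3 vanish, and so that the vectors $y_i$ are themselves incoherent.

The upper bounds rest on the following form of Bessel's inequality, also proved in Appendix E. We write $u_+=\max\{u,0\}$.

**Lemma 3.** *If the unit vectors $A_i$ are $c$-incoherent and $\|x\|=1$, then $\sum_i\big(|\langle A_i,x\rangle|-\sqrt c\big)_+^2\le1$.*

So an incoherent family behaves like an orthonormal one, apart from correlations of size at most $\sqrt c$. These small correlations matter only if $\|A^Tx\|$ is large, as it is in the direction of a hidden factor. By (3.2), the tensor itself determines the order of $\|WA^Tx\|$ on a subspace of codimension $O(k^2c^4)$. We prove Theorem 2 by finding test vectors for most factors inside this subspace.

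## 6 Conclusion

For comparable weights, the condition $c_{\max}=o(k^{-2})$ for recovering every factor can be relaxed to a small multiple of $k^{-1/2}$. No algorithm can go beyond that order, and in the range that follows the unavoidable loss is $\Theta(k^2c_{\max}^4)$ factors. We do not know whether this loss can be achieved in polynomial time, or whether the dependence on $\gamma$ can be removed from the hypotheses of Theorems 2 and 4.

## A Hiding many factors: proof of Theorem 1

Let $N$ be the smallest power of $16$ with $N\ge169/c^2$, and put $Q=N^{1/4}$. Then $N<2704/c^2\le k/4$, and $Q\to\infty$ as $k\to\infty$. Let $m$ be the largest power of two with $4mN\le k$. Since $k\le c^{-5/2}\le N^{5/4}$, we have

$$1\le m\le Q,\qquad m=\Theta(kc^2),\qquad m\le kc^2.$$

Let $F=\mathbb F_N$. It contains the cube roots of unity, and $\operatorname{Tr}1=0$ because its degree over $\mathbb F_2$ is even. Fix an additive subgroup $L$ of the subfield $\mathbb F_Q$ with $|L|=m$.

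### A.1 Choosing the periods

For a nonzero cube $\tau\in F$, let $R_\tau=\{\kappa\in F:\tau\kappa^3=1\}$. This set has three elements, and they sum to zero. Different values of $\tau$ give disjoint sets.

**Lemma 4.** *There is $u\in F\setminus\mathbb F_{Q^2}$ such that the set $\Theta$ of nonzero cubes in $u+L$ has two properties:*

1. *$|\Theta|\ge m/4$.*
2. *If $\tau_1,\tau_2,\tau_3\in\Theta$, $\kappa_i\in R_{\tau_i}$ and $\kappa_1+\kappa_2+\kappa_3=0$, then $\tau_1=\tau_2=\tau_3$.*

*Proof.* Suppose $\kappa_1+\kappa_2+\kappa_3=0$. If two of the $\tau_i$ agree then all three do, because $R_\tau\cup\{0\}$ is closed under addition. So suppose that $\tau_i=u+h_i$ with distinct $h_i\in L$. In characteristic two we have $\kappa_1^3+\kappa_2^3+\kappa_3^3=\kappa_1\kappa_2\kappa_3$. Cubing and clearing denominators gives

$$(\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3)^3=(\tau_1\tau_2\tau_3)^2.$$

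For fixed $h_1,h_2,h_3$ this is a polynomial equation in $u$ of degree at most six. It is nontrivial, since it fails at $u=h_1$. Hence at most $Q^2+6\binom m3\le2Q^3$ values of $u$ lie in $\mathbb F_{Q^2}$ or violate property 2. These form a fraction at most $2/Q$ of $F$.

The average of $|\Theta|$ over all $u\in F$ is $m(N-1)/(3N)$, and the excluded values contribute at most $2m/Q$ to it. For large $Q$, some remaining $u$ therefore has $|\Theta|\ge m/4$. ∎

Fix this $u$, and put $R=\bigcup_{\tau\in\Theta}R_\tau$. The following estimate is proved in Appendix E.

**Lemma 5.** *For every nonzero $z\in F$, we have $\left|\sum_{\kappa\in R}\chi(z\kappa)\right|=O(\sqrt Q)$, with an absolute constant.*

Choose independent uniform shifts $\sigma_\tau\in F$, and define

$$f_\tau(z)=\sum_{\kappa\in R_\tau}\chi\big((z+\sigma_\tau)\kappa\big).$$

Then $|f_\tau|\le3$ and $\mathbb E[f_\tau(z)f_\tau(z')]=\sum_{\kappa\in R_\tau}\chi((z+z')\kappa)$. For $z\ne z'$, the sum $\sum_\tau f_\tau(z)f_\tau(z')$ thus has mean $O(\sqrt Q)$ by Lemma 5. It has at most $Q$ independent bounded terms. By Hoeffding's inequality, its absolute value exceeds $Q^{2/3}$ with probability $e^{-\Omega(Q^{1/3})}$. A union bound over at most $Q^8$ pairs lets us fix the shifts so that

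$$\Big|\sum_{\tau\in\Theta}f_\tau(z)f_\tau(z')\Big|\le Q^{2/3}=N^{1/6}\qquad\text{whenever }z\ne z'. \tag{A.1}$$

### A.2 The hosts

Form a bipartite graph with left side $L$ and right side $u+L$, joining $t$ to $t+\tau$ for each $\tau\in\Theta$. It has $r=m|\Theta|$ edges. Thus $r\ge m^2/4=\Omega(k^2c^4)$ and $r\le k^2c^4\le k^{2/5}$. Index the standard basis of $\mathbb R^r$ by the edges.

Let $X=F\setminus(R+R)$. At most $9Q^2=9\sqrt N$ elements have been removed. Put $\beta=(36N)^{-1/3}$, and set

$$(\omega_t,\beta_t)=(1,2\beta)\ \text{ for left vertices},\qquad(\omega_t,\beta_t)=(2,-\beta)\ \text{ for right vertices}.$$

For each vertex $t$ and each $z\in F$, define

$$a_{t,z}=\frac1{\sqrt{|X|}}\big(\chi(tx^3+zx)\big)_{x\in X},\qquad y_{t,z}=\beta_t\sum_{\tau\in\Theta}f_\tau(z)\,e_{\{t,t+\tau\}}.$$

Give this host the weight $\omega_t$. We check the three conditions of Lemma 1.

*Condition 1.* Let $\kappa\in R_\tau$. The $(x,x')$ entry of $\sum_z\chi(z\kappa)a_{t,z}a_{t,z}^T$ is zero unless $x'=x+\kappa$, and in that case it equals

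$$\frac N{|X|}\,\chi\big(t(x^3+(x+\kappa)^3)\big).$$

This value does not change when $t$ is replaced by $t+\tau$, because

$$\tau\big(x^3+(x+\kappa)^3\big)=(x/\kappa)^2+x/\kappa+1$$

has trace zero. Hence $\sum_zf_\tau(z)a_{t,z}a_{t,z}^T$ is the same matrix at both ends of the edge $\{t,t+\tau\}$. The two ends have $\omega_t\beta_t=2\beta$ and $-2\beta$, so their contributions cancel.

*Condition 2.* Coordinate $x$ of $\sum_zf_\tau(z)f_{\tau'}(z)a_{t,z}$ is a linear combination of sums $\sum_z\chi(z(x+\kappa+\kappa'))$ with $\kappa,\kappa'\in R$. All of these vanish, since $x\notin R+R$.

*Condition 3.* In $\sum_zf_{\tau_1}(z)f_{\tau_2}(z)f_{\tau_3}(z)$, only triples with $\kappa_1+\kappa_2+\kappa_3=0$ contribute. By Lemma 4 the sum is zero unless $\tau_1=\tau_2=\tau_3$. In that case the six orderings of $R_{\tau_1}$ contribute $N$ each, because the shift cancels. Hence

$$\sum_zy_{t,z}^{\otimes3}=6N\beta_t^3\sum_{\tau\in\Theta}e_{\{t,t+\tau\}}^{\otimes3}.$$

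Each edge receives total weight $6N(8\beta^3-2\beta^3)=1$ from its two ends.

### A.3 The tensor and its decompositions

Let $D=k-2mN+r$, so that $D\ge k/2$. In $\mathbb R^X\oplus\mathbb R^D$, define

$$T=\sum_{t,z}\omega_ta_{t,z}^{\otimes3}+\sum_{s=1}^De_s^{\otimes3}.$$

The dimension is at most $N+D\le k$, since $N+r\le2mN$.

Given an $r$-element set $S\subset[D]$, identify the edges with the elements of $S$. By Lemma 1,

$$T=\sum_{t,z}\omega_t(a_{t,z}+y_{t,z})^{\otimes3}+\sum_{s\notin S}e_s^{\otimes3}.$$

There are $2mN+D-r=k$ terms. We have $\|y_{t,z}\|^2\le36\beta^2Q=o(1)$, so after the factors are normalized all weights lie in $[1,3]$. Normalizing can only decrease absolute inner products, since $\|a_{t,z}+y_{t,z}\|\ge1$.

For distinct hosts, Lemma 2 gives

$$|\langle a_{t,z},a_{t',z'}\rangle|\le\frac{2\sqrt N+9\sqrt N}{N-9\sqrt N}\le\frac{12}{\sqrt N}.$$

If $t=t'$, then (A.1) gives $|\langle y_{t,z},y_{t,z'}\rangle|\le4\beta^2N^{1/6}\le N^{-1/2}$. If $t\ne t'$, the two vertices share at most one edge, so $|\langle y_{t,z},y_{t',z'}\rangle|\le18\beta^2\le N^{-1/2}$. Each $e_s$ with $s\notin S$ is orthogonal to all other factors. Therefore $c_{\max}\le13/\sqrt N\le c$. For $s\in S$, the absolute correlation of $e_s$ with any factor is at most $6\beta\le c^{2/3}$.

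It remains to bound the performance of an algorithm. Call the $k+r$ vectors $a_{t,z}$ and $e_s$ *sites*. Say that a unit vector *covers* a site if their absolute correlation is at least $0.8$. A vector covers at most one site, because $2(0.8)^2>1+c$. Every factor is within $o(1)$ of its own site, so a factor whose site is uncovered is missed.

Choose $S$ uniformly at random. The input $T$ does not depend on $S$, so neither does the output. The output leaves at least $r$ sites uncovered; take the first $r$ in a fixed order. With probability at least $1-r^2/D\ge1-2k^{-1/5}$, none of them is an $e_s$ with $s\in S$, and then all $r$ belong to missed factors. By averaging, the same probability bound holds for some fixed $S$. ∎

## B Few factors can be hidden: proof of Theorem 2

Put $\lambda=1+kc^2$ and $\eta=\gamma^3\sqrt c\,\lambda\le\theta^3/10$. Let $V=\operatorname{diag}(v_j)$.

### B.1 A subspace on which the decompositions can be compared

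By (3.1), the matrix $K$ of the first decomposition has at most $4k^2c^4$ eigenvalues outside $[1/2,3/2]$. Require $WA^Tx$ to be orthogonal to the corresponding eigenvectors, and impose the analogous conditions on $VB^Tx$. These conditions define a subspace $\mathcal X$ of codimension $n\le8k^2c^4$.

For $x\in\mathcal X$, applying (3.2) to both decompositions shows that $\|WA^Tx\|^2$ and $\|VB^Tx\|^2$ are within a factor of three of each other. Call $x$ *tame* if $x\in\mathcal X$ and at least one of $\|A^Tx\|^2$, $\|B^Tx\|^2$ is at most $3\lambda$. Both are then at most $9\gamma^2\lambda$.

For a unit vector $y$, define

$$p_i(y)=\big(|\langle A_i,y\rangle|-\sqrt c\big)_+^2,\qquad p'_j(y)=\big(|\langle B_j,y\rangle|-\sqrt c\big)_+^2.$$

By Lemma 3, each of these nonnegative sequences sums to at most one. Also $0\le\langle A_i,y\rangle^2-p_i(y)\le2\sqrt c\,|\langle A_i,y\rangle|$. So for tame $x$ and tame unit $y$,

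$$\Big|T(x,y,y)-\sum_iw_i\langle A_i,x\rangle p_i(y)\Big|\le2\gamma\sqrt c\,\|A^Tx\|\|A^Ty\|\le18\eta.$$

The same holds for the second decomposition. Since $36\eta\le\theta$,

$$\Big|\sum_iw_i\langle A_i,x\rangle p_i(y)-\sum_jv_j\langle B_j,x\rangle p'_j(y)\Big|\le\theta. \tag{B.1}$$

### B.2 Finding test vectors

**Lemma 6.** *Let $\mathcal Y$ be a subspace of codimension $n'$, let $m=\lfloor2n'/\theta^2\rfloor+1$, and let $\Delta$ be $I$ or $W^{-1}$. For all but at most $2n'/\theta^2$ indices $i$, there is a vector $z$, supported on a set of $m$ indices containing $i$, such that*

$$\|z\|\le1,\qquad\|z-e_i\|\le\theta,\qquad x:=A\Delta z\in\mathcal Y,\qquad\|A^Tx\|^2\le2\lambda.$$

*Proof.* It suffices to find such an index in every set $J$ of $m$ indices. The vectors $z\in\mathbb R^J$ with $A\Delta z\in\mathcal Y$ form a subspace of codimension at most $n'$. Let $z^{(i)}$ be the orthogonal projection of $e_i$ onto it. Then

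$$\sum_{i\in J}\|z^{(i)}-e_i\|^2\le n'<\frac{m\theta^2}2,\qquad\sum_{i\in J}\|G\Delta z^{(i)}\|^2\le\sum_{i\in J}\|G\Delta e_i\|^2\le m\lambda.$$

The second estimate uses that a projection does not increase the Frobenius norm, and that $\|\Delta\|\le1$. Hence some $i\in J$ has $\|z^{(i)}-e_i\|^2/\theta^2+\|G\Delta z^{(i)}\|^2/(2\lambda)<1$. ∎

We will use the lemma only with $n'\le3n/\theta^2$. In that range,

$$\gamma mc\le48\gamma c\lambda^2/\theta^4\le48\eta^2/\theta^4\le\theta. \tag{B.2}$$

Call a factor of either decomposition *exposed* if it lies within $3\theta$ of a tame unit vector. Apply Lemma 6 with $\mathcal Y=\mathcal X$ and $\Delta=I$. The resulting $x$ has $\|x-A_i\|\le\theta\sqrt{1+mc}\le1.01\theta$. So $x/\|x\|$ is tame and lies within $3\theta$ of $A_i$. By symmetry, each decomposition has at most $2n/\theta^2$ unexposed factors.

If $y$ exposes $A_i$, then $p_i(y)\ge(1-9\theta^2/2-\sqrt c)^2\ge1-\theta$. Likewise $p'_j(y)\ge1-\theta$ if $y$ exposes $B_j$.

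Now let $\mathcal Y$ consist of the vectors in $\mathcal X$ that are orthogonal to every unexposed $B_j$. Its codimension is at most $3n/\theta^2$. Apply Lemma 6 with $\Delta=W^{-1}$. For all but $6n/\theta^4$ indices $i$, we obtain a tame $x\in\mathcal Y$ with

$$WA^Tx=z+W(G-I)W^{-1}z.$$

Each entry of the last term is at most $\gamma c\|z\|_1\le\theta$ in absolute value, by (B.2). Therefore

$$\|WA^Tx-e_i\|_\infty\le2\theta. \tag{B.3}$$

### B.3 Matching the factors

All but $8n/\theta^4\le64k^2c^4/\theta^4$ of the factors $A_i$ are exposed and have a tame $x\in\mathcal Y$ satisfying (B.3). Fix one of them, and put $b_j=v_j\langle B_j,x\rangle$. By (B.1) and (B.3), every tame unit vector $y$ satisfies

$$\Big|p_i(y)-\sum_jb_jp'_j(y)\Big|\le3\theta. \tag{B.4}$$

Taking a vector $y$ that exposes $A_i$ shows that $\max_j|b_j|\ge1-4\theta$. Let $j$ attain the maximum. Since $b_j\ne0$ and $x\in\mathcal Y$, the factor $B_j$ is exposed, say by $y'$. Then

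$$\Big|\sum_lb_lp'_l(y')\Big|\ge|b_j|\big((1-\theta)-\theta\big)\ge1-6\theta.$$

By (B.4), $p_i(y')\ge1-9\theta$. Hence $|\langle A_i,y'\rangle|\ge1-9\theta$, and $|\langle A_i,B_j\rangle|\ge1-12\theta$. ∎

## C Uniqueness for arbitrary weights: proof of Theorem 3

Suppose that $\sum_iw_iA_i^{\otimes3}=\sum_jv_jB_j^{\otimes3}$, with both sides as in the theorem. We first fix a small absolute constant $\delta$ and then take $\epsilon$ small. In this appendix, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero as $\epsilon\to0$ with $\delta$ fixed, uniformly in everything else. Note that $c\le\epsilon$ and $kc^2\le\epsilon^2$.

Let $M_{ij}=\langle A_i,B_j\rangle$. Since $M_{ij}^2=\langle A_iA_i^T,B_jB_j^T\rangle$, (3.1) gives

$$\big\|(M_{ij}^2)_{ij}\big\|\le1+\epsilon^2. \tag{C.1}$$

Call $(A_i,B_j)$ a *pair* if $\|A_i-B_j\|\le\delta$. By incoherence, each factor lies in at most one pair. Relabel so that the pairs are $(A_i,B_i)$, and put

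$$E_i=w_iA_i^{\otimes3}-v_iB_i^{\otimes3},\qquad\mu_i=\|w_iA_i-v_iB_i\|,\qquad\mu^2=\sum_i\mu_i^2.$$

Call every other factor $z$ a *single*, and write $\omega_z$ for its weight. Let $z^*$ maximize $\langle z,\cdot\rangle$ over the zero vector and the singles of the other decomposition. Put

$$\rho_z=\langle z,z^*\rangle\in[0,1-\delta^2/2],\qquad\nu^2=\sum_z\omega_z^2(1-\rho_z)\ge\delta^2\|\omega\|^2/2.$$

Let $U$ be the sum of the single terms of the first decomposition minus those of the second, so that $U+\sum_iE_i=0$. We prove that

$$\Big\|U+\sum_iE_i\Big\|_F^2\ge\big(1-O(\delta)-o(1)\big)(\mu^2+\nu^2). \tag{C.2}$$

This forces $\mu=\nu=0$. Then there are no singles and the paired terms coincide, as required.

**Singles with singles.** Put $H_{ij}=(M_{ij}-\sqrt c)_+$, so that $M_{ij}^3\le H_{ij}^3+3\sqrt c\,M_{ij}^2$. Restrict all indices to singles. Lemma 3 gives $\sum_jH_{ij}^3\le\rho_{A_i}$ and $\sum_iH_{ij}^3\le\rho_{B_j}$. Using $2w_iv_j\le w_i^2+v_j^2$ and (C.1), we obtain

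$$\|U\|_F^2\ge(1-kc^3)\|\omega\|^2-\sum_z\omega_z^2\rho_z-3\sqrt c\,(1+\epsilon^2)\|\omega\|^2\ge(1-o(1))\nu^2.$$

**An estimate for the other cross terms.** Let $s,t$ range over the pairs and singles. If $s\ne t$ and at least one is a pair, let $N_{st}$ be the largest absolute correlation between a factor in $s$ and a factor in $t$. Otherwise let $N_{st}=0$. Then

$$N_{st}\le\delta+c,\qquad\sum_tN_{st}^2\le4(1+kc),\qquad\|N\|_F^2\le\|AA^T+BB^T\|_F^2\le8k.$$

For $s$ in some index set, let $p_s$ be a factor in $s$, with all $p_s$ from one decomposition. Choose factors $q_t$ in the same way. We claim that, for arbitrary vectors $\zeta_s$ and $\xi_t$,

$$\sum_{s,t}N_{st}|\langle p_s,\xi_t\rangle||\langle q_t,\zeta_s\rangle|\le(\delta+o(1))\Big(\sum_s\|\zeta_s\|^2\Big)^{1/2}\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}. \tag{C.3}$$

Indeed, Lemma 3 gives

$$|\langle p_s,\xi_t\rangle|\le\|\xi_t\|(h_{st}+\sqrt c),\qquad|\langle q_t,\zeta_s\rangle|\le\|\zeta_s\|(h'_{st}+\sqrt c),$$

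where $\sum_sh_{st}^2\le1$ and $\sum_t(h'_{st})^2\le1$. Multiply out and apply Cauchy–Schwarz to each of the four sums. The sum containing $hh'$ contributes the coefficient $\delta+c$. Each mixed sum contributes $\sqrt{4c(1+kc)}=o(1)$. The last sum contributes $c\sqrt{8k}=o(1)$.

**Pairs with pairs.** We have $\|E_i\|_F^2=w_i^2+v_i^2-2w_iv_iM_{ii}^3\ge\mu_i^2$. Moreover,

$$E_i=(w_iA_i-v_iB_i)\otimes A_i\otimes A_i+B_i\otimes v_i(A_i-B_i)\otimes A_i+B_i\otimes B_i\otimes v_i(A_i-B_i). \tag{C.4}$$

Each summand consists of two factors and one difference vector. The difference vector has norm at most $2\mu_i$, since $|w_i-v_i|\le\mu_i$.

Expanding $\sum_{i\ne j}\langle E_i,E_j\rangle$ gives nine sums. In six of them the difference vectors occupy different modes, and (C.3) bounds each by $(O(\delta)+o(1))\mu^2$. Each of the other three is at most $4\sum_{i\ne j}N_{ij}^2\mu_i\mu_j$ in absolute value. Here $N_{ij}^2\le c^2+M_{ij}^2+M_{ji}^2$. Since $M_{ii}^2\ge1-\delta^2$, (C.1) gives

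$$\sum_{i\ne j}M_{ij}^2\mu_i\mu_j\le(\delta^2+\epsilon^2)\mu^2.$$

Therefore $\|\sum_iE_i\|_F^2\ge(1-O(\delta)-o(1))\mu^2$.

**Pairs with singles.** By (C.4), $|\langle E_i,z^{\otimes3}\rangle|$ is at most a sum of three terms of the form $N_{iz}|\langle p_i,z\rangle||\langle z,\zeta_i\rangle|$, with $p_i\in\{A_i,B_i\}$ and $\|\zeta_i\|\le2\mu_i$. One of $z$ and $z^*$ has absolute correlation at most $c$ with $p_i$. In either case,

$$|\langle p_i,z\rangle|\le c+|\langle p_i,z-z^*\rangle|.$$

Multiply by $\omega_z$ and sum over $i$ and $z$. The terms containing $c$ contribute $O(c\|N\|_F\,\mu\|\omega\|)=o(1)\mu\nu$. For the others, split the singles by decomposition and apply (C.3) with $\xi_z=\omega_z(z-z^*)$. These vectors satisfy $\sum_z\|\xi_z\|^2\le2\nu^2$, so

$$\Big|\Big\langle\sum_iE_i,U\Big\rangle\Big|\le(O(\delta)+o(1))\mu\nu.$$

Combining the three cases proves (C.2). ∎

## D Recovery in polynomial time: proof of Theorem 4

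Put $c=c_{\max}$ and $\varepsilon=\gamma c\sqrt k\le\epsilon_0$, so that $\|K-I\|\le\varepsilon^2$. We show that every factor produces a candidate with a high score, and that every such candidate is close to a factor.

**Whitening.** We have $\Sigma=AWKWA^T$. Let $U=PAW$, with columns $u_i=w_iPA_i$. The matrix $UKU^T=P\Sigma P$ is an orthogonal projection, so $\|U\|^2\le1+O(\varepsilon^2)$.

The vector $h_i=WA^TA_i/w_i$ equals $e_i$ plus an orthogonal vector of norm at most $\varepsilon$. Hence the numbers

$$\Gamma_{ij}=\frac{A_i^T\Sigma A_j}{w_iw_j}=h_i^TKh_j$$

satisfy $\Gamma_{ii}=1+O(\varepsilon^2)$, and $\Gamma_{ij}=O(\varepsilon)$ for $i\ne j$. Since $K$ is positive definite, $A_i$ lies in the range of $\Sigma$. Cauchy–Schwarz then gives $1\le\|PA_i\|^2\,A_i^T\Sigma A_i$, so $\|u_i\|^2\ge1/\Gamma_{ii}\ge1-O(\varepsilon^2)$.

For a unit vector $x$, put $y=U^Tx$. Then

$$T(Px)=\sum_jy_jA_jA_j^T,\qquad\|y\|^2\le1+O(\varepsilon^2). \tag{D.1}$$

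**Every factor produces a high score.** We have $P\,T(g)\,P=\sum_jg_ju_ju_j^T$, where the variables $g_j=\langle A_j,g\rangle/w_j$ are jointly Gaussian with covariance $\Gamma$.

Fix $i$ and write $g_j=(\Gamma_{ij}/\Gamma_{ii})g_i+g'_j$ for $j\ne i$. The coefficients are at most $1/4$ in absolute value. The $g'_j$ are jointly independent of $g_i$ and have variance at most two. Put $t=2\sqrt{\ln(4k)}$. With probability at least $1/2$, all $|g'_j|\le t$. Independently, $g_i\ge4t$ with probability $(4k)^{-O(1)}$. When both events occur,

$$g_i>0\qquad\text{and}\qquad|g_j|\le g_i/2\quad\text{for all }j\ne i. \tag{D.2}$$

If $C$ is large enough, then with probability at least $1-2^{-k}$ every $i$ has a trial satisfying (D.2).

In such a trial, let $x$ be the top eigenvector and put $s^2=\sum_{j\ne i}y_j^2$. The top eigenvalue is $\sum_jg_jy_j^2\le g_i(y_i^2+s^2/2)$. Testing with $u_i/\|u_i\|$ and using the bounds on $\|u_i\|$ and $\|U\|$ shows that it is at least $g_i(1-O(\varepsilon^2))$. Together with (D.1), this gives $s=O(\varepsilon)$ and $|y_i|\ge1-O(\varepsilon^2)$. The score is therefore at least

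$$|A_i^TT(Px)A_i|\ge|y_i|-c^2\sqrt k\,s\ge1-C_1\varepsilon^2$$

for an absolute constant $C_1$.

**Every high score identifies a factor.** Consider any candidate $b$ with score at least $1-C_1\varepsilon^2$. Let $i$ maximize $|y_i|$, and define $s$ as before. The score is at most $\|\sum_j|y_j|A_jA_j^T\|$, which is the spectral radius of $G\operatorname{diag}(|y_j|)$. Bounding this by the largest absolute row sum, and using $|y_i|\le(1+y_i^2)/2$, we get

$$1-C_1\varepsilon^2\le|y_i|+\varepsilon s\le1+O(\varepsilon^2)-s^2/2+\varepsilon s.$$

So $s=O(\varepsilon)$. Write $T(Px)=y_iA_iA_i^T+E$. By (3.1),

$$\|E\|_F=O(\varepsilon),\qquad\|EA_i\|\le\|A\|\,cs=O(\delta),\qquad\text{where }\delta=\varepsilon c\sqrt{1+kc}.$$

Let $b^\perp$ be the component of $b$ orthogonal to $A_i$. Projecting the eigenvector equation onto $A_i^\perp$ gives

$$\|T(Px)\|\,\|b^\perp\|\le\|EA_i\|+\|E\|\|b^\perp\|.$$

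Thus $b$ is within $O(\delta)$ of $\pm A_i$, and $\delta\le\sqrt2\,\gamma kc^2$.

The candidates with score at least $1-C_1\varepsilon^2$ come first in Step 3. Up to sign, they form $k$ tight and almost orthogonal clusters, one for each factor. Step 3 therefore keeps exactly one candidate from each cluster.

**Weights.** Choose the sign of $b$ so that $\|b-A_i\|=O(\delta)$. We have $\delta^2=\varepsilon^2c(c+kc^2)\le c$ and $\gamma\delta=O(1)$. Applying Lemma 3 to the direction of $b-A_i$ gives, for $j\ne i$,

$$|\langle A_j,b\rangle|\le c+O(\delta)(\sqrt c+\ell_j)=O(c+\delta\ell_j),\qquad\text{where }\sum_j\ell_j^2\le1.$$

Also $\langle A_i,b\rangle=1-O(\delta^2)$. Hence

$$\left|\frac{T(b,b,b)}{w_i}-1\right|=O(\delta^2+\gamma kc^3+\gamma\delta^3)=O(c).$$

In particular $T(b,b,b)>0$, so Step 4 selects this sign. ∎

## E Proof of additional lemmas

**Proof of Lemma 2.** If $t=0$, the sum is zero. Otherwise its square equals

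$$\sum_\kappa\chi(t\kappa^3+z\kappa)\sum_x\chi\big((t\kappa+t^2\kappa^4)x^2\big),$$

where we used $\chi(v)=\chi(v^2)$. The inner sum vanishes unless $t\kappa+t^2\kappa^4=0$. This equation has at most four solutions, so the square is at most $4N$. ∎

**Proof of Lemma 3.** Let $h_i=(|\langle A_i,x\rangle|-\sqrt c)_+$, and let $s_i$ be the sign of $\langle A_i,x\rangle$. Then

$$\|h\|^2+\sqrt c\,\|h\|_1=\Big\langle\sum_is_ih_iA_i,\,x\Big\rangle\le\sqrt{\|h\|^2+c\|h\|_1^2}\le\|h\|+\sqrt c\,\|h\|_1.$$

Hence $\|h\|\le1$. ∎

**Proof of Lemma 5.** Let $\chi_Q$ be the canonical additive character of $\mathbb F_Q$. We use the following form of Weil's bound (Bombieri, 1966).

> Let $\mathcal C$ be a smooth, projective, geometrically irreducible curve of genus $g$ over $\mathbb F_Q$, with $Q$ even. Let $\phi\in\mathbb F_Q(\mathcal C)$ not be of the form $v^2+v$ with $v\in\overline{\mathbb F}_Q(\mathcal C)$. Then the sum of $\chi_Q(\phi(p))$ over the $\mathbb F_Q$-points $p$ that are not poles of $\phi$ is $O((g+\deg\phi)\sqrt Q)$ in absolute value, with an absolute constant.

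The indicator of $L$ in $\mathbb F_Q$ is an average of characters $h\mapsto\chi_Q(\alpha h)$. It is therefore enough to show, for each $\alpha\in\mathbb F_Q$, that

$$\Bigg|\sum_{\substack{h\in\mathbb F_Q,\ \kappa\in F\\ \kappa^3(u+h)=1}}\chi_Q\big(\operatorname{Tr}_{F/\mathbb F_Q}(z\kappa)+\alpha h\big)\Bigg|=O(\sqrt Q).$$

Expand $\kappa$ in a basis of $F$ over $\mathbb F_Q$. The sum then runs over the $\mathbb F_Q$-points of an affine variety defined over $\mathbb F_Q$. Over the algebraic closure, an invertible linear change of coordinates turns its equations and the phase into

$$\kappa_i^3(u_i+h)=1\quad(0\le i\le3),\qquad\phi=\sum_{i=0}^3z^{Q^i}\kappa_i+\alpha h,$$

where $u_i=u^{Q^i}$.

The four $u_i$ are distinct, because $u\notin\mathbb F_{Q^2}$. So the functions $u_i+h$ are multiplicatively independent modulo cubes. By Kummer theory, the variety is a smooth, geometrically irreducible curve that covers the $h$-line with degree $81$.

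Its smooth projective model is tamely ramified over the $h$-line, and only above $u_0,\dots,u_3$ and $\infty$. By the Riemann–Hurwitz formula, its genus is bounded by an absolute constant. The degree of $\phi$ and the number of points added in passing to the projective model are also bounded.

At a point above $h=u_0$, the ramification index is three. There $\kappa_0$ has a simple pole, while $h$ and the other $\kappa_i$ are regular. Since $z\ne0$, the function $\phi$ has a simple pole. Every pole of a function $v^2+v$ has even order, so $\phi$ is not of that form, and Weil's bound applies. ∎
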